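\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\aS}{\mathcal{S}}
\newcommand{\aA}{\mathcal{A}}
\newcommand{\aC}{\mathcal{C}}
\newcommand{\dT}{\mathsf{T}}
\newcommand{\sinit}{s_{\mathrm{init}}}
\newcommand{\last}{\mathrm{last}}

\begin{document}

\title{Faster Shield Synthesis for Higher-Order Safety}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A differential safety property of order $k$ constrains the discrete derivatives
of a trajectory up to order $k$. Cano, Henzinger, and Kueffner compute the
maximally permissive shield for such a property in time
$O(|\aS|^{k+1}|\aA|)$, with states $\aS$ and actions $\aA$, and show that a
shield may have to store $k$ states. For every $k\ge2$ we reduce this time by a
factor $\min\{|\aS|,|\aA|\}^{0.62}$, with no further assumption. The gain is much
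larger when the states lie in a grid $\{0,\dots,N\}^d$ and the property implies
a bound $r$ on the $k$-th derivative. For fixed $k,d$ and $r\le N$, time
$O((Nr)^{d(k+1)/2}|\aA|)$ then suffices, which halves the exponent on a full grid
when $r$ is constant. Moreover, the exponential dependence on the order
disappears. For every $k$, the shield needs only $O(\log(Nr))$ past states and
can be computed in time $k^{O(1)}N^{O(d\kappa)}|\aA|$, where
$\kappa=\log(2Nr)/\log(2+\log N/\log 2r)$. For $r\le N$ and large $N$, both grid
bounds are optimal in the number of evaluations of the property, the second up
to the constant in the exponent. In the same range, a maximally permissive
shield needs $N^{\Theta(d\kappa)}$ memory states in the worst case over all orders.
\end{abstract}

\section{Introduction}

A driver with weak brakes cannot afford to go fast on a short road. No speed
limit has to be posted, because the length of the road and the bound on the
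acceleration already imply one. A bound on jerk or snap likewise restricts all
the derivatives below it. In this paper we work out what such implied
restrictions mean for the cost of enforcing safety.

A shield blocks those actions of a controller after which safety can no longer
be guaranteed. It is obtained from a maximally permissive winning strategy in a
game between the controller and its environment~\cite{bloem,alshiekh}. Cano,
Henzinger, and Kueffner~\cite{chk} recently extended shielding to
\emph{differential safety properties}, which refer to discrete derivatives up to
some order $k$. Their algorithm takes time $O(|\aS|^{k+1}|\aA|)$ and returns a
shield that stores $k$ states~\cite[Thm.~1]{chk}. They also give games in which
$k-1$ states are too few~\cite[Thm.~2]{chk}. To our knowledge these are the best
known worst-case bounds.

Both results treat the property as an arbitrary predicate on $k+1$ consecutive
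states. The benchmarks of~\cite{chk} have more structure: the states lie in a
grid $\{0,\dots,N\}^d$, and the property implies a bound $r$ on the highest
derivative. We call such games \emph{$(N,r)$-bounded}. The transitions and the
rest of the property remain arbitrary. We show that in these games the exponent
of the synthesis cost stops growing once $k$ reaches the \emph{critical order}
\begin{equation}\label{eq:kappa}
 \kappa=\kappa(N,r)\coloneqq
 \frac{\log(2Nr)}{\log\bigl(2+\log N/\log(2r)\bigr)},
\end{equation}
up to a constant factor. For constant $r$ we have
$\kappa=\Theta(\log N/\log\log N)$. Our results, all for $k\ge2$, are as follows.

\begin{enumerate}
\item For all differential safety games, we reduce the synthesis time by a
factor $\min\{|\aS|,|\aA|\}^{0.62}$ (Theorem~\ref{thm:main}(a)).
\item For $(N,r)$-bounded games with $r\le N$ and fixed $k,d$, we obtain time
$O((Nr)^{d(k+1)/2}|\aA|)$. On a full grid with constant $r$, this is
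$O(|\aS|^{(k+1)/2}|\aA|)$ (Theorem~\ref{thm:main}(b)).
\item For $(N,r)$-bounded games of any order, we obtain time
$k^{O(1)}N^{O(d\kappa)}|\aA|$ and a shield that stores $O(\log(Nr))$ states
(Theorem~\ref{thm:main}(c,d)). The reason is that, once $k$ exceeds a constant
multiple of $\log(Nr)$, every safe trajectory soon becomes $6$-periodic
(Theorem~\ref{thm:freeze}).
\item For $r\le N$ and large $N$, we prove lower bounds on the number of
evaluations of the property that match items~2 and~3. We also show that the
worst-case size of a maximally permissive shield, over all orders, is
$N^{\Theta(d\kappa)}$ (Theorem~\ref{thm:hard} and Corollary~\ref{cor:tight}).
\end{enumerate}
All proofs are given in Appendix~\ref{app}.

\section{Preliminaries}

We use the model of~\cite{chk} with time step $1$. Logarithms are binary,
$[N]\coloneqq\{0,\dots,N\}$, and $N\ge2$ and $r\ge1$ are integers. Hidden
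constants are absolute unless some parameters are declared fixed.

\paragraph{Games.}
A game has a finite set of states $\aS\subseteq\mathbb R^d$, an initial state
$\sinit$, a finite non-empty set of actions $\aA$, and non-empty successor sets
$\dT(s,a)\subseteq\aS$. In state $s$ the controller picks an action $a$, and the
environment picks the next state from $\dT(s,a)$. A \emph{play} is a finite or
infinite state sequence that arises in this way from $\sinit$. For a finite
sequence $h$, we write $\last(h)$ for its last state and $h^-$ for $h$ without its
first state.

\paragraph{Differential safety properties.}
Let $E$ be the shift, $(Ex)_t=x_{t+1}$, and let $\Delta=E-1$. The $k$-th
derivative of a \emph{window} $v=(v_0,\dots,v_k)$ is
\[
 \partial^k(v)=\Delta^kv_0=\sum_{i=0}^k(-1)^{k-i}\binom ki v_i .
\]
A differential safety property $\varphi$ of order $k$ is a Boolean combination of
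conditions on the derivatives $\partial^0,\dots,\partial^k$ at the current time.
These properties are exactly the predicates on
$\aS^{k+1}$~\cite[Lemma~2]{chk}, and we use them in this form. An infinite play is
\emph{winning} if all its windows of $k+1$ consecutive states satisfy $\varphi$.

\paragraph{Strategies and shields.}
A strategy $\xi$ assigns a set of permitted actions to each finite play. A play
is \emph{consistent} with $\xi$ if each of its steps can be produced by a
permitted action. The strategy is \emph{winning} if it permits some action after
every consistent finite play and all consistent infinite plays are winning. A
winning strategy is \emph{maximally permissive} if every play that is consistent
with some winning strategy is consistent with it. We call such a strategy a
\emph{shield}. A strategy is \emph{$j$-history dependent} if it reads only the last
$\min\{j,|w|\}$ states of the play $w$. It has \emph{$n$ memory states} if it is the
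output function of a deterministic $n$-state automaton that reads the play.

\paragraph{Cost model.}
As in~\cite{chk}, evaluating $\varphi$ on a window is one step. So is an
arithmetic operation, a dictionary access, a test $s'\in\dT(s,a)$, and reading
$|\dT(s,a)|$. We fix $\omega\in[2,3]$ such that two $\mu\times\mu$ matrices with
entries $0,1$ can be multiplied over the integers in $O(\mu^\omega)$ steps. One
may take $\omega=2.38$~\cite{cw}.

\section{Trajectories with a Bounded Derivative}\label{sec:traj}

In this section we bound the number of histories that can occur in a winning
play. The bounds do not depend on the transitions of the game.

\subsection{Smooth Sequences}

\begin{definition}[Bounded game]
A game of order $k$ is \emph{$(N,r)$-bounded} if $\aS\subseteq[N]^d$ and every
window $v$ that satisfies $\varphi$ has $\|\partial^k(v)\|_\infty\le r$.
\end{definition}

Every game on the grid is $(N,2^{k-1}N)$-bounded. Our algorithms receive $N$ and
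$r$ with the input. In a bounded game, each coordinate of a winning play is a
sequence of the following kind.

\begin{definition}[Smooth sequence, viable word]
An infinite sequence $x_0,x_1,\dots$ in $[N]$ is \emph{$(N,k,r)$-smooth} if
$|\Delta^kx_t|\le r$ for all $t\ge0$. A word in $[N]^k$ is \emph{viable} if it is a
prefix of a smooth sequence.
\end{definition}

Smoothness is preserved by the shift, so any $k$ consecutive entries of a smooth
sequence form a viable word.

\begin{example}\label{ex:car}
A car moves on the road $[N]$ with jerk at most $1$, so $k=3$ and $r=1$. There are
about $N^3$ histories of length $3$. But cancelling an acceleration $a$ takes
about $a$ steps and a distance of order $a^3$. One therefore expects only
$O(N^{1/3})$ accelerations and $O(N^{2/3})$ velocities to be sustainable, which
leaves $O(N^2)$ histories. Theorem~\ref{thm:list} confirms this count.
\end{example}

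\subsection{Large Orders Force Periodicity}

The operator $\Delta^k$ multiplies an oscillation of frequency $\theta$ by
$|e^{i\theta}-1|^k$. For large $k$, a smooth sequence must therefore be almost
free of frequencies beyond $\pi/3$. For a sequence of integers this is a severe
restriction.

\begin{theorem}[Periodicity]\label{thm:freeze}
There is an absolute constant $C\ge4$ with the following property. Let
$m\coloneqq\lceil C\log(2Nr)\rceil$. If $k\ge2m$, then every $(N,k,r)$-smooth
sequence satisfies
\begin{equation}\label{eq:rec}
 x_{t+3}=2x_{t+2}-2x_{t+1}+x_t\qquad\text{for all }t\ge m .
\end{equation}
In particular, it is $6$-periodic from index $m$ on.
\end{theorem}

We keep the meaning of $m$ for the rest of the paper. The point is that $m$ does
not depend on $k$. The sequence need not become constant: repeating
$1,2,2,1,0,0$ gives a sequence that is $(2,k,1)$-smooth for all $k\ge1$.

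\subsection{Listing the Viable Words}

\begin{theorem}[Listing]\label{thm:list}
Let $k\ge1$. For each of the following bounds $\Lambda$, a list of at most
$\Lambda$ words that contains all viable words can be computed in time
$k^{O(1)}\Lambda$:
\begin{enumerate}
\item[(i)] $\Lambda=2^{O(k^2)}N^{(k+1)/2}r^{(k-1)/2}$, if $r\le N$;
\item[(ii)] $\Lambda=N^{O(\kappa)}$, for all $k$ and $r$;
\item[(iii)] $\Lambda=N^{O(\log 2r)}$, if $k\ge2m$.
\end{enumerate}
\end{theorem}

For (i) we choose the derivatives of the word from the highest down, and
confine each to a short interval by taking differences with a long step. Part
(iii) follows from Theorem~\ref{thm:freeze}. For (ii) it remains to treat the
orders between $\kappa$ and $2m$. There we first guess a stretch of $k$-th
differences. After that, integrality determines all but $O(\kappa)$ of the lower
derivatives.

\section{Shield Synthesis}\label{sec:synth}

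Throughout this section $k\ge2$.

\subsection{Synthesis over Candidate Histories}

A \emph{candidate set} is a set $\aC\subseteq\aS^k$ that contains every block of
$k$ consecutive states of every winning play. The following procedure computes
action sets $\xi(h)$ for histories $h$ of length at most $k$. Entries that are not
stored are empty.

\paragraph{Procedure \textsc{Solve}$(\aC)$.}
\begin{enumerate}
\item \emph{Initialise.} For each $h\in\aC$, compute
\begin{align*}
 G(h)&\coloneqq\{s'\in\aS\mid \varphi(hs')\text{ holds and }h^-s'\in\aC\},\\
 \xi(h)&\coloneqq\{a\in\aA\mid |G(h)\cap\dT(\last(h),a)|=|\dT(\last(h),a)|\}.
\end{align*}
Put every $h\in\aC$ with $\xi(h)=\emptyset$ in a queue.
\item \emph{Propagate.} While the queue is non-empty, pop a history $vs'$, where
$|v|=k-1$. For each $a$ such that $s'\in\dT(\last(v),a)$ and the pair $(v,a)$ is
unmarked, mark $(v,a)$ and remove $a$ from $\xi(h)$ for all $h\in\aC$ with
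$h^-=v$. Queue each history that thereby loses its last action.
\item \emph{Start of the play.} For $j=k-1,\dots,1$ and $h\in\aS^j$, let $\xi(h)$
consist of the actions $a$ with $\xi(hs')\neq\emptyset$ for all
$s'\in\dT(\last(h),a)$.
\end{enumerate}

This is the backward propagation of~\cite[Alg.~1]{chk} with three changes. It
visits only candidates. It handles together all histories that differ only in
their oldest state, which saves a factor $|\aS|$ in the bound for Step~2.
Finally, Step~1 is written as a count, so that it becomes a matrix product.

\begin{lemma}\label{lem:solve}
Let $\aC$ be a candidate set. A winning strategy exists if and only if
\textsc{Solve}$(\aC)$ ends with $\xi(\sinit)\ne\emptyset$. In that case $\xi$,
applied to the last $\min\{k,|w|\}$ states of the play $w$, is a shield. Steps~2
and~3 take time $O\bigl(|\aA|\sum_{j=1}^k\min\{|\aC|,|\aS|^j\}\bigr)$.
\end{lemma}

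We run the procedure either on $\aS^k$ or on a product of the lists from
Theorem~\ref{thm:list}.

\begin{theorem}[Main theorem]\label{thm:main}
For a differential safety game of order $k\ge2$, one can decide whether a winning
strategy exists, and if so compute a $k$-history dependent maximally permissive
one, in time
\begin{enumerate}
\item[(a)] $O\bigl(|\aS|^{k+1}|\aA|\,/\min\{|\aS|,|\aA|\}^{3-\omega}\bigr)$.
\end{enumerate}
If the game is $(N,r)$-bounded, this can also be done in time
\begin{enumerate}
\item[(b)] $2^{O(dk^2)}(Nr)^{d(k+1)/2}\,|\aA|$, if $r\le N$;
\item[(c)] $k^{O(1)}N^{O(d\kappa)}\,|\aA|$, for all $k$ and $r$;
\item[(d)] $k^{O(1)}N^{O(d\log 2r)}\,|\aA|$, if $k\ge2m$. In this case the strategy
can be chosen to be $(m+3)$-history dependent.
\end{enumerate}
The number of evaluations of $\varphi$ is at most $2^{O(dk^2)}(Nr)^{d(k+1)/2}$ in
(b) and at most $N^{O(d\kappa)}$ in (c).
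\end{theorem}

In a bounded game, a history of $\min\{k,2m\}=O(\log(Nr))$ states thus always
suffices. On a grid, the need for $k$ states shown in~\cite[Thm.~2]{chk} can arise
only if $Nr=2^{\Omega(k)}$. For constant $d$ and $r$, part~(d) gives time
polynomial in $N$, $k$ and $|\aA|$ once $k\ge2m$.

\begin{example}[Ex.~\ref{ex:car} cont.]
Add any disturbances, obstacles and further conditions of order at most $3$ to
the jerk-limited car. The bound of~\cite[Thm.~1]{chk} is $O(N^4|\aA|)$, and ours is
$O(N^2|\aA|)$. In the plane with a constant bound on snap, the two bounds are
$O(N^{10}|\aA|)$ and $O(N^5|\aA|)$.
\end{example}

\paragraph{Short transitions.}
If the transition graph has in- and out-degree at most $B$,
then~\cite[Prop.~1]{chk} gives time $O(|\aS|B^k|\aA|)$. For a system that can move
by up to $V$ cells in each coordinate, $B^k$ can be as large as $(2V+1)^{dk}$.
Applying Theorem~\ref{thm:list} to the velocities improves this factor in the same
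two ways.

\begin{corollary}\label{cor:short}
Suppose that all transitions of an $(N,r)$-bounded game satisfy
$\|s'-s\|_\infty\le V$, for an integer $V\ge1$. Then synthesis takes time
$k^{O(1)}(2V)^{O(d\kappa(2V,r))}|\aS||\aA|$. If $r\le2V$, it can also be done in
time $2^{O(dk^2)}(Vr)^{dk/2}|\aS||\aA|$.
\end{corollary}

\subsection{Time and Memory Requirements (Hardness)}

To obtain lower bounds we construct many smooth sequences. We continue a given
window by a damped real trajectory and round that trajectory to the grid.
Rounding each entry separately could change the $k$-th derivative by $2^{k-1}$.
We instead feed each rounding error back into later entries, using a filter due
to G\"unt\"urk~\cite{gunturk}. This works even for $r=1$, and for all orders up to a
constant fraction of $\kappa$.

\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ such that the following holds for $r\le N$,
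$d\ge1$ and $2\le k\le c\kappa$. Let $\aS=\aA=[N]^d$, $\dT(s,a)=\{a\}$ and
$\varphi_0\coloneqq(\partial^k\in[-r,r]^d)$. For a suitable initial state, this game
has a winning strategy, and:
\begin{enumerate}
\item[(a)] Every deterministic algorithm that solves shield synthesis for all
$(N,r)$-bounded games of order $k$, and accesses the property only by evaluating
it, makes at least $2^{-O(dk^2)}(Nr)^{d(k+1)/2}$ evaluations on this game.
\item[(b)] Every shield for this game has at least
$2^{-O(dk^2)}(N/r)^{d(k+1)/2}$ memory states.
\end{enumerate}
\end{theorem}

For fixed $k$, the condition $k\le c\kappa$ holds for all large $N$. The number of
evaluations in Theorem~\ref{thm:main}(b) is then optimal up to a factor that
depends only on $k$ and $d$. Letting $k$ vary gives the following.

\begin{corollary}\label{cor:tight}
Let $N$ be sufficiently large and $r\le N$. Over all $(N,r)$-bounded games in
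dimension $d$, of all orders $k\ge2$, the worst-case number of evaluations needed
for deterministic shield synthesis is $N^{\Theta(d\kappa)}$. The worst-case number
of memory states of a smallest shield is also $N^{\Theta(d\kappa)}$.
\end{corollary}

\section{Related Work}

\paragraph{Shields and safety games.}
Shields go back to Bloem et al.~\cite{bloem} and were applied to reinforcement
learning in~\cite{alshiekh}. Permissive strategies are studied in~\cite{bernet}.
The model, the reduction to histories of length $k$ and the propagation scheme
that we refine are due to Cano, Henzinger, and Kueffner~\cite{chk}. Their
iterative algorithm uses explicit constraints of low order to prune the search
at higher orders, and has the same worst-case bound as their direct algorithm.
Our pruning starts from the constraint of highest order. Theorem~\ref{thm:main}(a)
benefits from any progress on matrix multiplication, such as the exponent $9/4$
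announced in~\cite{openai}. Our numerical value uses only~\cite{cw}.

\paragraph{Motion on grids and derivative inequalities.}
In the Racetrack model~\cite{bekos,vtsp}, a vehicle moves on a grid with
acceleration at most $1$. It is well known that its speed is $O(\sqrt N)$, so that
a planar grid has $O(N^3)$ relevant configurations (see~\cite{vtsp}). This is the
case $k=2$, $r=1$ of Theorem~\ref{thm:list}(i). For general $k$, that part is a
counting version of the Landau--Kolmogorov inequalities~\cite{kz}, and long-step
differences are a classical way to prove such inequalities. Parts (ii) and (iii)
depend on integrality in an essential way.

\paragraph{Sequences with a spectral gap.}
Szeg\H{o}~\cite{szego} proved that a power series with finitely many distinct
coefficients that continues analytically beyond the unit disc has eventually
periodic coefficients. Borichev, Sodin, and Weiss~\cite{bsw} give an effective
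version of Helson's analogue for two-sided sequences with a spectral gap. The
first step in our proof of Theorem~\ref{thm:freeze} follows their use of powers of
a polynomial that is small on an arc. Our sequences are one-sided and have only
an approximate gap, and we need an explicit recurrence with a starting time that
is independent of $k$. The bound on the starting time uses a maximum-modulus
argument in the style of Borwein, Erd\'elyi, and K\'os~\cite{bek}.

\paragraph{Quantisation and barrier functions.}
The filter in Lemma~\ref{lem:filter} is G\"unt\"urk's construction for one-bit
sigma-delta quantisation~\cite{gunturk}; we reprove the estimates that we need.
The nested bounds in Lemma~\ref{lem:many} are a discrete form of the device behind
exponential control barrier functions~\cite{nguyen}.

\section{Conclusion}

We gave a faster synthesis algorithm for all differential safety games of order
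at least two. For games on a grid whose highest derivative is bounded by
$r\le N$, we determined the number of property evaluations needed at each fixed
order, and the order of magnitude of the worst-case exponent over all orders.

Several questions remain. Our time bounds exceed the lower bounds by a factor
$|\aA|$. At a fixed order, the memory bound of Theorem~\ref{thm:hard}(b) matches the
size of our candidate sets only for constant $r$. The lower bounds concern
maximally permissive strategies, and deciding the winner could be easier.
Finally, our results are asymptotic. We have not optimised the constants or
implemented the algorithms.

\appendix

\section{Proofs}\label{app}

\paragraph{Notation.}
Put $L=\log N$, $\ell=\log(2r)$ and $K=2+L/\ell$. Then
$\kappa=(L+\ell)/\log K=\ell(K-1)/\log K$. Since $1\le\log K\le K-1$, we have
\begin{equation}\label{eq:range}
 1\le\ell\le\kappa\le L+\ell\le K\ell .
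\end{equation}
For a polynomial or a Fourier series $f$, we write $\|f\|_1$ for the sum of the
absolute values of its coefficients.

\subsection{Proofs of Section~\ref{sec:traj}}

\begin{proof}[of Theorem~\ref{thm:freeze}]
Let $x$ be smooth, and put
\[
 P(z)=(z-1)(z^2-z+1)=z^3-2z^2+2z-1,\qquad y=P(E)x .
\]
We must show that $y_t=0$ for $t\ge m$. Periodicity then follows because $P$
divides $z^6-1$.

\emph{Step 1: $y_t=0$ for all sufficiently large $t$.}
For $z=e^{i\theta}$, let $u=|z-1|^2=2-2\cos\theta$. Then
$|z^2-z+1|=|2\cos\theta-1|=|1-u|$, so $|P(z)|^2=u(1-u)^2$. On $[0,1]$ this function
of $u$ is at most $\gamma^2$, where $\gamma\coloneqq\sqrt{4/27}$. The quotient
$|P(z)|^2/u^4$ is the same function evaluated at $1/u$. Hence
\begin{equation}\label{eq:small}
 |P(z)|\le\gamma\ \text{ if }u\le1,\qquad
 |P(z)|\le\gamma|z-1|^4\ \text{ if }u\ge1 .
\end{equation}
Let $j=\lfloor k/4\rfloor$. On the unit circle define
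\[
 f_1=P^j\cdot\mathbf 1_{u\le1},\qquad
 f_2=\frac{P^j}{(z-1)^k}\cdot\mathbf 1_{u>1},
 \qquad\text{so that}\quad P^j=f_1+(z-1)^kf_2 .
\]
Since $P$ vanishes where $u=1$, both functions are continuous and piecewise
$C^1$. By~\eqref{eq:small} they are bounded by $\gamma^j$. As $|P'|\le9$ on the
circle, their derivatives in $\theta$ are bounded by $9j\gamma^{j-1}+k\gamma^j$. The
Cauchy--Schwarz inequality and Parseval's identity give
$\|f\|_1\le\sup|f|+2\sup|df/d\theta|$ for such functions. Thus $\|f_1\|_1$ and
$\|f_2\|_1$ are $O(k\gamma^{k/4})$.

Extend $x$ by zero to negative indices. An absolutely convergent series
$f=\sum_n\hat f(n)z^n$ acts on bounded two-sided sequences by
$(f(E)x)_t=\sum_n\hat f(n)x_{t+n}$, and this action respects sums and products. So
\[
 P(E)^jx=f_1(E)x+f_2(E)\Delta^kx .
\]
The sequence $\Delta^kx$ is bounded, and it is at most $r$ in absolute value at
non-negative indices. Therefore
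\[
 \limsup_{t\to\infty}|(P(E)^jx)_t|\le N\|f_1\|_1+r\|f_2\|_1
 =O\bigl((N+r)k\gamma^{k/4}\bigr).
\]
We have $N+r\le2Nr\le2^{k/C}$ and $k\ge C$, so the bound is below $1$ if $C$ is large
enough. Since $P(E)^jx$ is an integer sequence, it is eventually zero.

For large $t$ we can thus write $x_t=\sum_\zeta p_\zeta(t)\zeta^t$, where $\zeta$ runs
over the three roots of $P$ and the $p_\zeta$ are polynomials. Suppose their largest
degree is $D\ge1$. Then $x_t/t^D$ differs by $o(1)$ from a non-zero $6$-periodic
sequence, which is impossible as $x$ is bounded. So the $p_\zeta$ are constant, and
$y_t=0$ for large $t$.

\emph{Step 2: $y_t=0$ for all $t\ge m$.}
Let $B=6Nr$. Then $|y_t|\le B$ and $|\Delta^ky_t|\le B$ for $t\ge0$. Suppose that
the last non-zero entry of $y$ has index $T\ge m$. Put
\[
 Y(z)=\sum_{i=0}^my_{T-i}z^i,\qquad F(z)=(1-z)^kY(z)=\sum_iF_iz^i .
\]
Then $|Y(0)|\ge1$, and $|Y(z)|\le2B$ for $|z|\le1/2$. Since $y$ vanishes after $T$, for
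$i\le m$ we have
\[
 F_i=\sum_{l=0}^i(-1)^l\binom kl y_{T-i+l}=(-1)^k\Delta^ky_{T-i},
\]
and so $|F_i|\le B$. On the circle $|z|=m/k\le1/2$ we have $|F|\le2Be^m$. Cauchy's
estimate gives $|F_i|\le2Be^m(k/m)^i$ for all $i$. Consequently, on the circle
$|z|=\eta\coloneqq m/(ek)$,
\[
 |F(z)|\le B\sum_{i\le m}\eta^i+2B\sum_{i>m}e^{m-i}\le4B .
\]
If in addition $\operatorname{Re}z\le-\eta/2$, then $|1-z|\ge1+\eta/2\ge e^{\eta/3}$,
and hence $|Y(z)|\le4Be^{-k\eta/3}\le4Be^{-m/9}$.

Let $\zeta=e^{2\pi i/3}$. For every $z$ with $|z|=\eta$, one of $z,\zeta z,\zeta^2z$
has real part at most $-\eta/2$. The maximum principle, applied to
$Y(z)Y(\zeta z)Y(\zeta^2z)$, yields
\[
 1\le|Y(0)|^3\le16B^3e^{-m/9}.
\]
This contradicts $m\ge C\log(2Nr)$ if $C$ is large enough. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:list}]
Let $x$ be smooth, $a_j=\Delta^jx_0$ and $g_t=\Delta^kx_t$. Newton's formula reads
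\[
 x_t=\sum_{j<k}\binom tj a_j+R_t,\qquad
 R_t=\sum_{i=0}^{t-k}\binom{t-1-i}{k-1}g_i,\qquad |R_t|\le r\binom tk .
\]
In particular, the integers $a_0,\dots,a_{k-1}$ determine $x_0,\dots,x_{k-1}$. Fix an
integer step $\tau\ge1$. Let $c_{j,i}$ be the coefficient of $z^i$ in
$((1+z)^\tau-1)^j$. It is $0$ for $i<j$ and $\tau^j$ for $i=j$. Since $E=1+\Delta$, for
$0\le j<k$ we get
\begin{equation}\label{eq:long}
 ((E^\tau-1)^jx)_0=\tau^ja_j+\sum_{j<i<k}c_{j,i}a_i+\rho_j,
 \qquad \rho_j\coloneqq((E^\tau-1)^jR)_0 .
\end{equation}
The left side lies in a known interval of length $2^jN$. The term $\rho_j$ is
determined by $g_0,\dots,g_{k\tau-1}$, and
$|\rho_j|\le2^jr\binom{k\tau}k\le2^jr(e\tau)^k$. In each construction below, words
outside $[N]^k$ are discarded at the end.

\emph{Part (i).}
Take $\tau=\lfloor(N/r)^{1/k}\rfloor$. Then $r\tau^k\le N$ and
$\tau\ge\frac12(N/r)^{1/k}$. Choose $a_{k-1},\dots,a_0$ in this order.
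By~\eqref{eq:long}, the earlier choices confine $a_j$ to a known interval of length
at most
\[
 2^j(1+2e^k)N/\tau^j\le2^{O(k)}N^{1-j/k}r^{j/k}.
\]
As $N^{1-j/k}r^{j/k}\ge1$, a bound of the same form holds for the number of integers
in the interval. The product over $0\le j<k$ is
$2^{O(k^2)}N^{(k+1)/2}r^{(k-1)/2}$. Each choice takes $k^{O(1)}$ operations.

\emph{Part (iii).}
Choose $x_m,x_{m+1},x_{m+2}\in[N]$ and compute the entries up to $x_{m+k-1}$
by~\eqref{eq:rec}. Then choose $x_{m-1},\dots,x_0$ in this order. The entry $x_t$
occurs in $\Delta^kx_t$ with coefficient $\pm1$, so it has at most
$\min\{2r+1,N+1\}$ possible values. The logarithm of the number of outcomes is
\[
 O\bigl(L+(L+\ell)\min\{L,\ell\}\bigr)=O(L\ell).
\]

\emph{Part (ii).}
If $k\ge2m$, use (iii) and $\ell\le\kappa$. So let $k<2m=O(L+\ell)$. If $\ell\ge L$,
then $K\le3$ and $k=O(\kappa)$, and we list all of $[N]^k$.

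Otherwise $K>3$, $k=O(L)$ and $\ell=L/(K-2)\le3L/K$. Take
$\tau=\lceil2\sqrt K\rceil$ and try all values of $g_0,\dots,g_{k\tau-1}$. The
logarithm of their number is
\[
 k\tau\log(2r+1)=O(L\sqrt K\,\ell)=O(L^2/\sqrt K)=O(L\kappa).
\]
Now every $\rho_j$ is known. Choose $a_{k-1},\dots,a_0$ as before.
By~\eqref{eq:long}, $a_j$ is confined to a known interval of length
$N(2/\tau)^j\le NK^{-j/2}$. This interval contains at most $N+1$ integers, and at
most one if $j>2L/\log K$. Each guess therefore gives at most
$(N+1)^{1+2L/\log K}=N^{O(\kappa)}$ words. The work per choice is polynomial in $k$
and $\tau=O(\sqrt L)$. \qed
\end{proof}

\subsection{Proofs of Section~\ref{sec:synth}}

\begin{proof}[of Lemma~\ref{lem:solve}]
\emph{Soundness.}
A candidate is popped exactly if its final action set is empty. In Step~2, an
action $a$ is removed from $\xi(h)$ exactly if $h^-s'$ is popped for some
$s'\in\dT(\last(h),a)$. Here we use $\last(h^-)=\last(h)$, which holds as $k\ge2$.
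Thus at the end, for $h\in\aC$,
\begin{equation}\label{eq:fix}
 \xi(h)=\{a\mid\forall s'\in\dT(\last(h),a)\colon
 \varphi(hs')\text{ holds and }\xi(h^-s')\ne\emptyset\}.
\end{equation}
Suppose $\xi(\sinit)\ne\emptyset$. By Step~3 and~\eqref{eq:fix}, along every
consistent play some action is permitted and every window satisfies $\varphi$. So
$\xi$ is winning.

\emph{Maximality.}
Let $\sigma$ be any winning strategy. Call a pair $(h,a)\in\aS^k\times\aA$
\emph{used} if $h$ is a suffix of a $\sigma$-consistent finite play $w$ with
$a\in\sigma(w)$. Every $\sigma$-consistent finite play extends to a winning play.
Hence, for a used pair $(h,a)$ and $s'\in\dT(\last(h),a)$, both $h$ and $h^-s'$ lie in
$\aC$, the window $hs'$ satisfies $\varphi$, and $h^-s'$ belongs to a used pair. So all
used pairs pass Step~1. Removing a used pair in Step~2 requires that some such
$h^-s'$ has lost all its actions, and so requires an earlier removal of a used
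pair. Therefore no used pair is removed.

This shows that $\xi$ permits all of $\sigma(w)$ after every $\sigma$-consistent play
$w$ with $|w|\ge k$. For shorter plays the same follows from Step~3 by downward
induction on $|w|$. In particular $\xi(\sinit)\neq\emptyset$.

\emph{Complexity.}
Group the candidates by $h^-$. Each candidate is popped at most once, at cost
$O(|\aA|)$ apart from removals. Because of the marks, each pair $(h,a)$ is considered
for removal at most once. So Step~2 takes time $O(|\aC||\aA|)$.

Let $X_j$ be the set of histories of length $j$ with a non-empty action set. To
perform Step~3 at length $j$, go through all $hs'\in X_{j+1}$ and all $a$ with
$s'\in\dT(\last(h),a)$, and increment a counter for $(h,a)$. Then $a\in\xi(h)$ exactly
if the counter reaches $|\dT(\last(h),a)|$. This takes time $O(|X_{j+1}||\aA|)$. Every
element of $X_j$ is a prefix of a candidate, so $|X_j|\le\min\{|\aC|,|\aS|^j\}$. \qed
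\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
\emph{Part (a).}
Let $n=|\aS|$ and $\mu=\min\{n,|\aA|\}$. We may assume $n\ge2$. Take $\aC=\aS^k$ and
store histories as array indices in base $n$. Computing all sets $G(h)$ takes time
$O(n^{k+1})$. Steps~2 and~3 take time $O(n^k|\aA|)$.

Fix $s\in\aS$ and consider the $n^{k-1}$ histories that end in $s$. The numbers
$|G(h)\cap\dT(s,a)|$ are the entries of the product of the $n^{k-1}\times n$ matrix
$(\mathbf 1_{s'\in G(h)})_{h,s'}$ and the $n\times|\aA|$ matrix
$(\mathbf 1_{s'\in\dT(s,a)})_{s',a}$. All three dimensions are at least $\mu$, so the
product splits into $O(n^k|\aA|/\mu^3)$ products of $\mu\times\mu$ blocks. Summing over
$s$ gives time $O(n^{k+1}|\aA|\mu^{\omega-3})$, which dominates the other terms.

\emph{Time bounds in (b)--(d).}
Take the list from Theorem~\ref{thm:list}(i), (ii) or (iii), respectively. Let $\aC$
consist of the histories in $\aS^k$ whose $d$ coordinate words are all on the list.
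This is a candidate set of size at most $\Lambda^d$. The state $s'$ occurs in
$\partial^k(hs')$ with coefficient $1$, so $G(h)$ lies in a known box of $(2r+1)^d$ grid
points. We evaluate $\varphi$ only there, and compute the intersections in Step~1
directly. This takes at most $(\Lambda(2r+1))^d$ evaluations. The total time is
$(kd)^{O(1)}(\Lambda(2r+1))^d|\aA|$. The stated bounds follow, where for (c) and (d) we
use $2r+1\le N^{O(\ell)}$ and $\ell\le\kappa$.

\emph{History length in (d).}
Let $w=s_1\cdots s_t$ be consistent with $\xi$, where $t\ge m+3$. Put
$\hat s=2s_t-2s_{t-1}+s_{t-2}$. If $\xi$ permits $a$ after $w$ and $s'\in\dT(s_t,a)$, then
$ws'$ extends to a winning play, and Theorem~\ref{thm:freeze} gives $s'=\hat s$. So every
permitted action has $\dT(s_t,a)=\{\hat s\}$. Some action is permitted. By Step~3
and~\eqref{eq:fix}, actions with the same successor set are permitted together. Hence
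the permitted set is exactly
\begin{equation}\label{eq:late}
 \{a\mid\dT(s_t,a)=\{2s_t-2s_{t-1}+s_{t-2}\}\}.
\end{equation}
Use $\xi$ on plays shorter than $m+3$ and~\eqref{eq:late} on all others. This strategy
is $(m+3)$-history dependent and agrees with $\xi$ on all $\xi$-consistent plays. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:short}]
If $x$ is a coordinate of a winning play, then $V+\Delta x$ is $(2V,k-1,r)$-smooth. A
history is determined by its first state and its $k-1$ displacements.
Theorem~\ref{thm:list} with parameters $(2V,k-1,r)$ therefore gives a candidate set of
size at most $|\aS|\Lambda^d$. As above, the total time is
$(kd)^{O(1)}(\Lambda(2r+1))^d|\aS||\aA|$. Now insert
$\Lambda=(2V)^{O(\kappa(2V,r))}$ or $\Lambda=2^{O(k^2)}V^{k/2}r^{(k-2)/2}$. \qed
\end{proof}

The lower bounds rest on two lemmas. The first supplies the rounding filter.

\begin{lemma}[after G\"unt\"urk~\cite{gunturk}]\label{lem:filter}
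For every $q\ge1$ there is a real polynomial $H_q$ with $H_q(0)=1$,
$\|(1-z)^qH_q\|_1\le3$ and $\|H_q\|_1\le(100q)^q$.
\end{lemma}

\begin{proof}
Let $Q=q-1$. For $0\le i\le Q$ put $n_i=1+10i^2$ and
$\lambda_i=\prod_{l\ne i}n_l/(n_l-n_i)$. By Lagrange interpolation,
$p(0)=\sum_i\lambda_ip(n_i)$ for every polynomial $p$ of degree less than $q$. Taking
$p(n)=n(n-1)\cdots(n-j+1)$ for $0\le j<q$ shows that
$F(z)\coloneqq1-\sum_i\lambda_iz^{n_i}$ vanishes to order at least $q$ at $1$. So
$H_q\coloneqq F/(1-z)^q$ is a polynomial with $H_q(0)=1$.

We have $\lambda_0=\prod_{l=1}^Q(1+\frac1{10l^2})\le e^{\pi^2/60}<1.2$. For $i\ge1$,
\[
 |\lambda_i|\le\frac{\lambda_0}{10i^2}
 \prod_{\substack{1\le l\le Q\\ l\ne i}}\frac{l^2}{|l^2-i^2|}
 =\frac{\lambda_0}{10i^2}\cdot\frac{2\,(Q!)^2}{(Q-i)!\,(Q+i)!}\le\frac{0.24}{i^2}.
\]
Hence $\|F\|_1\le1+1.2+0.24\,\pi^2/6<3$. Finally, $\deg H_q\le10q^2-q$. Expanding
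$(1-z)^{-q}$ as a power series gives
\[
 \|H_q\|_1\le3\sum_{t=0}^{10q^2-q}\binom{t+q-1}{q-1}
 =3\binom{10q^2}q\le3(10eq)^q\le(100q)^q .
\]
This proves the lemma. \qed
\end{proof}

\begin{lemma}[Many windows]\label{lem:many}
There is an absolute constant $c\in(0,1]$ such that the following holds for $r\le N$
and $2\le k\le c\kappa$. For some $s^*\in[N]$, at least $2^{-O(k^2)}(Nr)^{(k+1)/2}$
different words of length $k+1$ occur in $(N,k,r)$-smooth sequences that start
with $s^*$.
\end{lemma}

\begin{proof}
\emph{Step 1: rounding.}
Let $p=\min\{k,\lfloor\log_3(r+2)\rfloor\}\ge1$. Write $k=q_1+\dots+q_p$ with
$1\le q_i\le\lceil k/p\rceil$, and let $H=H_{q_1}\cdots H_{q_p}=\sum_ib_iz^i$. Then
$b_0=1$ and
\[
 \|(1-z)^kH\|_1\le3^p\le r+2,\qquad \|H\|_1\le M\coloneqq(100\lceil k/p\rceil)^k .
\]
Either $p=k$ or $p=\Omega(\ell)$, so $\lceil k/p\rceil=O(K)$ by~\eqref{eq:range}. As
$\ell\le L+1$, we get $\log M=O(k\log K)=O(c(L+\ell))=O(cL)$. Fix $c$ so small that
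$M\le\sqrt N$. Since $M\ge100$, this also gives $M\le N/100$.

Let $f$ be a real sequence whose first $k$ entries are integers. Put $\varepsilon_t=0$
for $t<k$. For $t\ge k$, choose $\varepsilon_t\in[-\frac12,\frac12]$ successively so that
$x_t\coloneqq f_t+\sum_ib_i\varepsilon_{t-i}$ is an integer, which is possible as
$b_0=1$. The same formula gives $x_t=f_t$ for $t<k$. Up to a shift, $\Delta^k(x-f)$ is
the convolution of $\varepsilon$ with the coefficients of $(1-z)^kH$. Therefore
\begin{equation}\label{eq:round}
 |x_t-f_t|\le M/2,\qquad|\Delta^k(x-f)_t|\le r/2+1\qquad(t\ge0).
\end{equation}

\emph{Step 2: continuing a word.}
Put $\delta=(r/N)^{1/k}\in(0,1]$ and $\alpha=N/(4\cdot8^k)$. Let $w_0,\dots,w_{k-1}$ be
integers with $|\Delta^jw_0|\le2^k\alpha\delta^j$ for $j<k$. Let
$D=\Delta+\delta=E-(1-\delta)$, and let $f$ be the real sequence that starts with $w$
and satisfies $D^kf=0$. Then $f_t\to0$, because $0\le1-\delta<1$. We claim that
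\[
 |D^jf_t|\le4^k\alpha\delta^j\qquad(0\le j\le k,\ t\ge0).
\]
For $j=k$ this is trivial. For $j<k$ and $t=0$ it follows by expanding
$(\Delta+\delta)^j$. It passes from $t$ to $t+1$ because
$D^jf_{t+1}=(1-\delta)D^jf_t+D^{j+1}f_t$.

The claim gives $|f_t|\le4^k\alpha\le N/16$. Expanding $\Delta^k=(D-\delta)^k$ gives
$|\Delta^kf_t|\le8^k\alpha\delta^k=r/4$. Round $f$ to $x$ as in Step~1.
By~\eqref{eq:round}, the integer $|\Delta^kx_t|$ is at most $3r/4+1<r+1$, and so at most
$r$. Moreover $|x_t|\le\lfloor N/2\rfloor$ for all $t$, and $|x_t|\le M$ for all large
$t$.

\emph{Step 3: counting.}
Consider the integer words $v=(v_0,\dots,v_k)$ with $|\Delta^jv_0|\le\alpha\delta^j$ for
$0\le j\le k$. The map $v\mapsto(\Delta^jv_0)_{j}$ is a bijection of $\mathbb Z^{k+1}$, so
their number is
\[
 \prod_{j=0}^k\bigl(2\lfloor\alpha\delta^j\rfloor+1\bigr)\ge\prod_{j=0}^k\alpha\delta^j
 =2^{-(3k+2)(k+1)}(Nr)^{(k+1)/2}.
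\]
For $j+t\le k$ we have
$|\Delta^jv_t|=|\sum_i\binom ti\Delta^{j+i}v_0|\le2^k\alpha\delta^j$. Reversing a word
changes its differences only in sign and position. So Step~2 applies to both
$(v_1,\dots,v_k)$ and $(v_{k-1},\dots,v_0)$. The two continuations extend $v$ to the right
and to the left, to an integer sequence $(x_t)_{t\in\mathbb Z}$. Each block of $k+1$
consecutive entries either equals $v$ or lies within one of the continuations. Since
also $|\Delta^kv_0|\le\alpha\delta^k\le r$, we have $|\Delta^kx_t|\le r$ and
$|x_t|\le\lfloor N/2\rfloor$ for all $t\in\mathbb Z$.

Choose $T\ge0$ such that $|x_{-T}|\le M$ for each of the finitely many words $v$. At
least a $1/(2M+1)$ fraction of them share the same value $x_{-T}$. Start their sequences
at index $-T$ and add $\lfloor N/2\rfloor$ to all entries. The resulting sequences are
smooth and have a common first entry $s^*$. The lemma follows, as
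$M\le(100k)^k=2^{O(k^2)}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:hard}]
Take $c$ and $s^*$ from Lemma~\ref{lem:many}, and let $\sinit=(s^*,\dots,s^*)$. In that
proof, all the words counted occur at the same position of their sequences. We can
therefore combine them freely across the $d$ coordinates. This gives a set $\mathcal W$
of at least $2^{-O(dk^2)}(Nr)^{d(k+1)/2}$ windows, each of which occurs in a winning
play. The controller alone determines the play. So a winning strategy exists, and the
infinite plays consistent with a shield are exactly the winning plays.

\emph{Part (a).}
Suppose the algorithm does not evaluate $\varphi_0$ on some $v\in\mathcal W$. Let
$\varphi_1$ agree with $\varphi_0$ except that it rejects $v$. This is again a property of
order $k$, and the game remains $(N,r)$-bounded. The algorithm returns the same strategy
for both properties. That strategy allows a play containing $v$, so it is not winning
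for $\varphi_1$. This is a contradiction.

\emph{Part (b).}
For each $v\in\mathcal W$, fix a prefix of a winning play that ends in $v$. Since
$\dT(s,a)$ does not depend on $s$, prefixes that lead to the same memory state have the
same consistent continuations. So they have a common infinite continuation that makes
all of them winning. Given this continuation, read such a window backwards. In each
coordinate, the bound on the $k$-th difference leaves at most $2r+1$ values for each
entry. Thus each memory state serves at most $(2r+1)^{d(k+1)}\le(3r)^{d(k+1)}$ elements
of $\mathcal W$. Dividing $|\mathcal W|$ by this number gives the claim. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:tight}]
\emph{Upper bounds.}
The bound on evaluations is part of Theorem~\ref{thm:main}. The candidate set used there
has $N^{O(d\kappa)}$ elements. If $k<2m$, the shield stores a prefix of a candidate. If
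$k\ge2m$, it stores a prefix of a candidate during the first $m+2$ steps, and
by~\eqref{eq:late} only the last three states afterwards. One further memory state serves
all inconsistent plays. Since $m=O(\log N)$, the number of memory states is
$N^{O(d\kappa)}$ in both cases.

\emph{Lower bounds.}
Let $r'=\min\{r,\lfloor\sqrt N\rfloor\}$. Then $\kappa(N,r')=\Theta(\kappa(N,r))$, because
both are $\Theta(\log N)$ when $r'\ne r$. Every $(N,r')$-bounded game is
$(N,r)$-bounded. Apply Theorem~\ref{thm:hard} with $r'$ and
$k=\lfloor c'\kappa(N,r')\rfloor$, for a constant $0<c'\le c$. We have
$k\le3c'\log N$, and $k\ge2$ for large $N$. Both lower bounds are at least
$2^{-O(dk^2)}N^{dk/4}$. For small enough $c'$, this is at least
$N^{dk/8}=N^{\Omega(d\kappa)}$. \qed
\end{proof}

\end{document}
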